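\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\rad}{\mathrm{rad}}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks

\title{The leading constant for Z-channel codes\\ above the Plotkin point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M_L(\epsilon)$ be the largest size of an $(L-1)$-list-decodable code for the adversarial Z-channel whose radius exceeds the Plotkin point by $\epsilon$. Polyanskii and Zhang proved that $M_L(\epsilon)=\Theta_L(\epsilon^{-3/2})$ and asked for the leading constant. We show that for every fixed $L\ge2$ the limit $c_L=\lim_{\epsilon\to0}\epsilon^{3/2}M_L(\epsilon)$ exists, and we express it through an extremal problem that involves neither $\epsilon$ nor the block length. For unique decoding we obtain $0.24217<c_2<\pi^3/128<0.24224$, whereas the earlier bounds on the constant were about $0.04$ and $0.58$. We also prove that $c_L\sim\frac{4\sqrt2\,\pi}{9}\frac{\ln L}{\sqrt L}$ as $L\to\infty$. For fixed $L$, the size $(c_L-o(1))\epsilon^{-3/2}$ is reached at all block lengths $n$ with $n\epsilon^2/\ln(1/\epsilon)\to\infty$.
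\end{abstract}

\tableofcontents

\section{Introduction}
The Z-channel is the binary channel that may turn a $1$ into a $0$ but never turns a $0$ into a $1$. We study its adversarial version, in which up to $\tau n$ of the ones in a codeword of length $n$ are changed. A code is $(L-1)$-list-decodable with radius $\tau$ if every received word is consistent with at most $L-1$ codewords. The case $L=2$ is unique decoding. Exponentially large codes exist when $\tau$ is below the \emph{Plotkin point}
\[
\tau_L:=w-w^L,\qquad w:=L^{-\frac1{L-1}},
\]
and above this point the size of a code is bounded independently of $n$ \cite{ZBJ20,LLP22,PZ23}. We write $M_L(n,\epsilon)$ for the largest size of an $(L-1)$-list-decodable code of length $n$ and radius $\tau_L+\epsilon$, and we put $M_L(\epsilon):=\sup_nM_L(n,\epsilon)$.

Consider unique decoding first, where $\tau_2=1/4$. For symmetric errors, the largest code of radius $1/4+\epsilon$ has $(1+o(1))/(4\epsilon)$ codewords \cite{Plo60,Lev61}. For the Z-channel the order of growth is $\epsilon^{-3/2}$ \cite{PZ23,LP21}, but the constant has been known only up to a factor of about $14$:
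\begin{equation}\label{eq:old}
\frac{3\sqrt3}{128}-o(1)\le\epsilon^{3/2}M_2(\epsilon)\le\frac1{\sqrt3}+o(1).
\end{equation}
The lower bound is \cite[Theorem 5]{PZ23}. The upper bound is in the proof of \cite[Lemma 2]{LLP22}, and \cite[Theorem 4]{PZ23} has the constant $1$ in its place.

For list decoding, the main theorem of Polyanskii and Zhang \cite[Theorems 10 and 12]{PZ23} states that $M_L(\epsilon)=\Theta_L(\epsilon^{-3/2})$ for every $L\ge2$. They pose the problem of characterizing or bounding the leading constant. To our knowledge, it was not known for any $L$ that $\epsilon^{3/2}M_L(\epsilon)$ converges. In this paper we prove convergence for every $L$ and characterize the limit. We evaluate it to four decimal places for $L=2$, and asymptotically as $L\to\infty$.

\section{Overview of our results and techniques}
Our main result, Theorem~\ref{thm:main}, states that for fixed $L\ge2$ and $\epsilon\to0$,
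\begin{equation}\label{eq:cL}
M_L(\epsilon)=(c_L+o(1))\,\epsilon^{-3/2},\qquad c_L:=\pi(1-w)\sqrt{2w(L-1)}\;\kappa_L .
\end{equation}
Here $\kappa_L$ is the value of an extremal problem over certain distributions on $\Z^L$, which we call \emph{tests} (Definition~\ref{def:test}). For unique decoding, Theorem~\ref{thm:two} turns this into
\[
c_2=\frac\pi4\,\inf_g\frac{g(0)\int|x|g(x)\,dx}{\left(\int g(x)\,dx\right)^2},\qquad \frac{3888}{3889}\cdot\frac{\pi^3}{128}\le c_2<\frac{\pi^3}{128},
\]
where $g$ ranges over the nonzero continuous functions of compact support with $g\ge0$ and $\hat g\ge0$. For general $L$, Theorem~\ref{thm:list} gives explicit bounds on $c_L$ whose ratio is always less than $3$ and tends to $1$ as $L\to\infty$. Theorem~\ref{thm:finite} approximates $\kappa_L$ by finite-dimensional problems, with a rate. We do not obtain a closed form for any individual $c_L$.

The proofs rest on the following ideas.
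\begin{enumerate}
\item (Upper bound.) We sort the codewords by weight and cut the sorted list into groups of equal size. A test tells us how to sample $L$ codewords from a window of consecutive groups, and it yields a Plotkin-type inequality for that window. We then slide the window along the list. Since the groups are defined by rank and not by weight, the weight differences telescope, however unevenly the weights are distributed. See Sec.~\ref{sec:window} and~\ref{sec:upper}.
\item (Construction.) If no test rules out a given density of codewords, a separating hyperplane argument produces a distribution of columns that achieves it. In most columns every group has nearly the expected fraction of ones. A fraction $O(\epsilon)$ of the columns follows special patterns, which correlate the groups. This gives a block of $\Theta(1/\epsilon)$ codewords, and we combine $\Theta(\epsilon^{-1/2})$ independent blocks. See Sec.~\ref{sec:block} and~\ref{sec:lower}.
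\item (Evaluation for $L=2$.) Independent sampling from a cosine density gives the value $\pi^3/128$. A small perturbation shows that this is not the answer. Poisson summation, averaged over the period, shows that it is off by less than $0.03\%$. See Sec.~\ref{sec:two}.
\item (Evaluation for large $L$.) A long tuple of integers either has many repeated entries or has a maximum well above its mean. A quantitative form of this fact shows that independent sampling is asymptotically optimal. See Sec.~\ref{sec:list}.
\end{enumerate}
Sec.~\ref{sec:open} lists some open problems.

\section{Relation to prior works}
The closest work is \cite{PZ23}. From it we take the formula for the radius of a list and the insight that almost all codewords have relative weight $w+O(\sqrt\epsilon)$. Our construction also builds on theirs, which is a union of independently permuted constant-weight codes, each having all vectors of a given weight as its columns. That building block goes back to Alon, Bukh and Polyanskiy \cite{ABP19}. The present paper differs from earlier work as follows.
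\begin{enumerate}
\item The upper bounds in \cite{PZ23,LLP22} treat each weight slice separately, and the construction in \cite{PZ23} makes different weights independent. We use the interaction between neighbouring weights in both directions.
\item For $L=2$, Borden \cite{Bor83} expressed the best radius of a code of size $M$ as the value of a linear program with $2^M$ constraints; see \cite[Lemma 1]{LLP22}. The view of a code as a distribution of columns comes from there. Theorem~\ref{thm:main} shows that this radius is $1/4+(1+o(1))(c_2/M)^{2/3}$ as $M\to\infty$.
\item Duality between cones of tensors was used in \cite{ZBJ20} to locate the Plotkin point of general channels. We use duality for a different cone, at the scale $\epsilon$ above that point. The results of \cite{ABP19,RYZ23} on zero-rate list decoding concern symmetric errors.
\item The codes in \cite{PZ23} have length $\exp(\Theta(\epsilon^{-3/2}))$. Ours have polynomial length, but this is due to the standard device of sampling columns.
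\end{enumerate}
Bounding a positive definite function by Poisson summation is familiar from the linear programming method \cite{CE03}. Extremal problems of a similar kind, with second moments, are studied in \cite{Dre96,LM99}.

\section{Preliminaries}
We fix $L\ge2$ and write $[K]:=\{1,\dots,K\}$. The norm $\|\cdot\|$ is Euclidean, and $\one$ is the all-one vector.

\subsection{List-decoding radius}
The least number of asymmetric errors that can take all words of a list $\cL\subseteq\{0,1\}^n$ to one common word is
\[
\rad(\cL)=\max_{\x\in\cL}\wt(\x)-\Big|\bigcap_{\x\in\cL}\supp(\x)\Big|,
\]
since the best common word is the intersection of the supports. As in \cite{PZ23}, a code $\C\subseteq\{0,1\}^n$ is $(L-1)$-list-decodable with radius $\tau$ if $\rad(\cL)>\lceil\tau n\rceil$ for all $L$-subsets $\cL$ of $\C$.

Recall that $Lw^{L-1}=1$. Define
\[
\beta:=\binom L2w^{L-2}=\frac{L-1}{2w},\qquad \sigma:=\binom L2w^{L-1}(1-w)=\frac{(L-1)(1-w)}2 .
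\]
In this notation \eqref{eq:cL} reads
\begin{equation}\label{eq:cint}
c_L=\frac{2\pi\sigma\kappa_L}{\sqrt\beta}=4\sigma\kappa_L\int_\R\frac{dx}{(1+\beta x^2)^2}.
\end{equation}
We use three symmetric functions of $L$ variables:
\[
\Phi(s):=\prod_{l=1}^Ls_l-\frac1L\sum_{l=1}^Ls_l+\tau_L,\qquad
D(s):=\max_ls_l-\frac1L\sum_{l=1}^Ls_l,\qquad
N(s):=\frac{|\{l<l':s_l=s_{l'}\}|}{\binom L2}.
\]
The function $\Phi$ is affine in each variable, and $|\Phi|\le1$ on $[0,1]^L$. Expanding around $w\one$ gives
\begin{equation}\label{eq:expand}
\Phi(w\one+y)=\sum_{\mathcal A\subseteq[L],\ |\mathcal A|\ge2}w^{L-|\mathcal A|}\prod_{l\in\mathcal A}y_l .
\end{equation}
Put $\phi(v):=\Phi(v,\dots,v)$. Then $\phi(w+a)=\beta a^2+O(|a|^3)$, and for $v\in[0,1]$,
\begin{equation}\label{eq:phi}
\phi(v)=(v-w)^2\sum_{j=0}^{L-2}(j+1)w^jv^{L-2-j}\ge(L-1)w^{L-2}(v-w)^2\ge\tfrac12(v-w)^2 .
\end{equation}

\subsection{Codes as random columns}
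\begin{definition}[Separated vector]
A random vector $X\in\{0,1\}^M$ with \emph{weights} $w_i:=\E X_i$ is \emph{$\epsilon$-separated} if for all distinct $i_1,\dots,i_L\in[M]$,
\begin{equation}\label{eq:sep}
\E\,\Phi(X_{i_1},\dots,X_{i_L})+\epsilon\le D(w_{i_1},\dots,w_{i_L}).
\end{equation}
Equivalently, $\max_lw_{i_l}-\E\prod_lX_{i_l}\ge\tau_L+\epsilon$. We call $M$ the \emph{size} of $X$.
\end{definition}

If the codewords of an $(L-1)$-list-decodable code with radius $\tau_L+\epsilon$ are the rows of a matrix, then a uniformly random column is $\epsilon$-separated. The next lemma is a converse.

\begin{lemma}\label{lem:sample}
Let $\epsilon,\gamma>0$. If there is an $(\epsilon+\gamma)$-separated vector of size $M\ge L$, then $M_L(n,\epsilon)\ge M$ for all $n\ge8L\gamma^{-2}\ln M$.
\end{lemma}
\begin{proof}
Note that $\tau_L+\epsilon+\gamma\le1$, and that $b:=\lceil\log_2M\rceil$ satisfies $b+1\le8\ln M\le n\gamma/2$. Use $b$ columns to make the $M$ rows distinct, and let the other $n-b\ge n/2$ columns be independent copies of the vector.

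Fix $L$ rows, and let $i$ be the one with the largest $w_i$. Their radius is at least the number of random columns in which row $i$ has a $1$ and one of the other $L-1$ rows has a $0$. This number is binomial with success probability at least $\tau_L+\epsilon+\gamma$. By Hoeffding's inequality, it exceeds
\[
(n-b)(\tau_L+\epsilon+\gamma/2)\ge n(\tau_L+\epsilon)+1
\]
except with probability at most $e^{-n\gamma^2/4}\le M^{-2L}$. A union bound over the lists finishes the proof.
\end{proof}

\subsection{Tests}
For a sequence $s$ indexed by integers and $k\in\Z^L$, we abbreviate $s_k:=(s_{k_1},\dots,s_{k_L})$.

\begin{definition}[Test]\label{def:test}
A \emph{test} is a finitely supported probability distribution $Q$ on $\Z^L$, invariant under permutations of the coordinates, such that
\[
F_Q(s):=\E_{k\sim Q}\,\Phi(s_k)\ge0\qquad\text{for all }s\in[0,1]^{\Z}.
\]
We put $D_Q:=\E_{k\sim Q}D(k)$ and $N_Q:=\E_{k\sim Q}N(k)=\Pr\{k_1=k_2\}$, and we define
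\[
\kappa_L:=\inf_{Q\text{ a test}}(D_Q+1)\,N_Q .
\]
\end{definition}

Symmetrizing a distribution does not change $F_Q$, $D_Q$ or $N_Q$. A mixture of tests is a test, and so is the image of a test under a map $\Z\to\Z$ applied to every coordinate. If $k_1,\dots,k_L$ are i.i.d.\ with finite support, their law is a test, because then $F_Q(s)=\phi(\E s_{k_1})\ge0$.

\begin{lemma}\label{lem:test}
Let $Q$ be a test.
\begin{enumerate}
\item The matrix $(\Pr\{k_1=i,k_2=j\})_{i,j}$ is positive semidefinite. In particular, its trace $N_Q$ is positive.
\item For every rational $t>0$ there is a test $Q'$ with $D_{Q'}\le(D_Q+1)/t$ and $N_{Q'}\le tN_Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:expand},
\begin{equation}\label{eq:hess}
F_Q(w\one+y)=\beta\,\E\,y_{k_1}y_{k_2}+O(\|y\|^3),
\end{equation}
where $y$ is restricted to the finitely many relevant indices. Since $0<w<1$, scaling $y$ down proves the first claim.

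For the second, write $t=r/R$ with positive integers $r,R$. Let $k'_l:=Rk_l+U_l$, where the $U_l$ are independent and uniform on $\{0,\dots,R-1\}$. As $\Phi$ is affine in each variable, $\E\Phi(s_{k'})$ is the value of $F_Q$ at a sequence of averages of $s$. So the law of $k'$ is a test. It has $\E D(k')\le R(D_Q+1)$ and $\E N(k')=N_Q/R$.

Next let $k''_l:=\lfloor(k'_l+V)/r\rfloor$, with a single independent $V$ uniform on $\{0,\dots,r-1\}$. The law $Q'$ of $k''$ is a test. The map $j\mapsto\lfloor(j+V)/r\rfloor$ is monotone and has mean $j/r$, so $D_{Q'}=\E D(k')/r$. Given $V$, the probability that $k''_1=k''_2$ is the sum of the entries of disjoint $r\times r$ diagonal blocks of the matrix of $(k'_1,k'_2)$. Each block is positive semidefinite, so its sum is at most $r$ times its trace. Hence $N_{Q'}\le rN_Q/R$.
\end{proof}

\section{List-decodable codes above the Plotkin point}
This section is devoted to the following theorem. Positivity of $c_L$ is shown in Theorem~\ref{thm:list}.

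\begin{theorem}\label{thm:main}
Fix $L\ge2$, and let $c_L$ be given by \eqref{eq:cL}. Then
\[
\lim_{\epsilon\to0}\epsilon^{3/2}M_L(\epsilon)=c_L .
\]
Moreover, $\epsilon^{3/2}M_L(n,\epsilon)\to c_L$ whenever $\epsilon\to0$ and $n\epsilon^2/\ln(1/\epsilon)\to\infty$.
\end{theorem}

It follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} below.

\subsection{Upper bound for a window of codewords}\label{sec:window}
We first apply a test to $K$ groups of codewords whose weights are close to $w$. The left side of the resulting inequality includes a penalty for deviating from the weight $w$. The last term on the right accounts for sampling the same codeword twice.

\begin{lemma}\label{lem:window}
Let $0<\eta<1$, and let $Q$ be a test supported on $[K]^L$. Suppose that $F_Q(s)\ge c\|s-w\one\|^2$ on $[0,1]^K$ for some $c>0$. Then there is $a_0>0$ with the following property.

Let $X$ be $\epsilon$-separated with $0<\epsilon\le a_0$. Let $G_1,\dots,G_K$ be disjoint sets of $m\ge1/a_0$ indices each, all with $|w_i-w|\le a_0$. Draw $k\sim Q$, and then draw $i_l\in G_{k_l}$ uniformly and independently for $l\in[L]$. Put $a:=\E w_{i_1}-w$. Then
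\[
\epsilon+(1-\eta)\beta a^2\le\E D(w_{i_1},\dots,w_{i_L})+(1+\eta)\frac{\sigma N_Q}m .
\]
\end{lemma}
\begin{proof}
Let $S_j$ be the average of $X_i$ over $i\in G_j$. Let $\psi:=\E_X\Phi(X_{i_1},\dots,X_{i_L})$, which is a function of the sampled indices. Then $\E\psi=\E F_Q(S)$. Let $\mathcal E$ be the event that the indices are not all distinct. By \eqref{eq:sep} and $D\ge0$,
\begin{equation}\label{eq:double}
\epsilon+\E F_Q(S)\le\E D(w_{i_1},\dots,w_{i_L})+\E[1_{\mathcal E}(\psi+\epsilon)].
\end{equation}

\textbf{The term $\E F_Q(S)$:} For $s=w\one+y\in[0,1]^K$, put $\bar y:=\E_{k\sim Q}\,y_{k_1}$. Applying Lemma~\ref{lem:test} to the vector $y-\bar y\one$ gives $\E y_{k_1}y_{k_2}\ge\bar y^2$. Write $F_Q=(1-\eta)F_Q+\eta F_Q$ and use \eqref{eq:hess} on the first part. We get
\[
F_Q(s)\ge(1-\eta)\beta\bar y^2-O(\|y\|^3)+\eta c\|y\|^2 .
\]
So there is $\rho>0$ such that $F_Q(s)\ge(1-\eta)\beta\bar y^2$ whenever $\|y\|\le\rho$. If instead $\|y\|>\rho$, then $F_Q(s)\ge c\rho|\bar y|$. Require $a_0\le c\rho/(2\beta)$. Since $|a|\le a_0$, in both cases
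\[
F_Q(s)\ge(1-\eta)\beta(2a\bar y-a^2).
\]
For $s=S$ the mean of $\bar y$ is $a$. Hence $\E F_Q(S)\ge(1-\eta)\beta a^2$.

\textbf{Repeated indices:} Here $o(1)$ denotes a quantity that tends to $0$ with $a_0$, uniformly in all the data other than $Q$. We have $\Pr\{\mathcal E\}\le\binom L2/m$ and $D(w_{i_1},\dots,w_{i_L})\le2a_0$. So \eqref{eq:double} gives $\E F_Q(S)=o(1)$, and therefore $\E\|S-w\one\|^2=o(1)$.

For each pair $l<l'$, the event $i_l=i_{l'}$ has probability $N_Q/m$. Condition on this event and on $k$. Since $X_i^2=X_i$, the conditional mean of $\psi$ is
\[
\E\prod_{j\ne l'}S_{k_j}-\frac1L\sum_j\E S_{k_j}+\tau_L=w^{L-1}(1-w)+o(1).
\]
Two or more pairs coincide with probability $O(m^{-2})$. Summing over the pairs, we obtain
\[
\E[1_{\mathcal E}(\psi+\epsilon)]=(\sigma+o(1))N_Q/m .
\]
For small $a_0$, substituting both estimates into \eqref{eq:double} proves the lemma.
\end{proof}

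\subsection{Upper bound for general codes}\label{sec:upper}
We now slide the window along the list of codewords sorted by weight.

\begin{theorem}\label{thm:upper}
For fixed $L\ge2$, every $\epsilon$-separated vector has size at most $(c_L+o(1))\epsilon^{-3/2}$ as $\epsilon\to0$. In particular, $M_L(\epsilon)\le(c_L+o(1))\epsilon^{-3/2}$.
\end{theorem}
\begin{proof}
Fix $0<\eta<1/3$ and a test with $(D_Q+1)N_Q<\kappa_L+\eta$. After a translation it is supported on $[K]^L$ for some $K$. Mix it with a small amount of the uniform distribution on the points $(j,\dots,j)$, $j\in[K]$. By \eqref{eq:phi}, the resulting test $Q$ satisfies the hypothesis of Lemma~\ref{lem:window}, and we still have $(D_Q+1)N_Q<\kappa_L+\eta$. Let $a_0$ be given by that lemma.

Choose $a_1\in(0,a_0]$ so small that for all $0<\delta\le a_1+\beta a_1^2$, the integer $m:=\lceil2\sigma N_Q/\delta\rceil$ satisfies
\[
1/a_0\le m\le(1+\eta)\,2\sigma N_Q/\delta .
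\]
Let $X$ be $\epsilon$-separated with $\epsilon\le a_1$. For an interval $I$, let $M_I$ be the number of indices $i$ with $w_i\in I$. Implicit constants below do not depend on $\epsilon$ or $X$.

\textbf{Weights close to $w$:} Let $I\subseteq[w-a_1,w+a_1]$ be a closed interval. Put
\[
\delta_I:=\min_{v\in I}\big(\epsilon+\beta(v-w)^2\big),\qquad m:=\lceil2\sigma N_Q/\delta_I\rceil .
\]
Sort the $M_I$ indices by weight and cut them into $p:=\lfloor M_I/m\rfloor$ consecutive groups $G_1,\dots,G_p$ of size $m$, discarding the remainder. Choose $v_0\le\dots\le v_p$ in $I$ so that the weights in $G_j$ lie in $[v_{j-1},v_j]$.

For $0\le t\le p-K$, apply Lemma~\ref{lem:window} to $G_{t+1},\dots,G_{t+K}$. Since $w+a\in I$, it gives
\[
\frac{(1-3\eta)\delta_I}2\le\E D(w_{i_1},\dots,w_{i_L})\le\E_{k\sim Q}\,\frac1L\sum_{l=1}^L\big(v_{t+\max k}-v_{t+k_l-1}\big).
\]
For $0\le j\le j'\le K$ we have $\sum_{t=0}^{p-K}(v_{t+j'}-v_{t+j})\le(j'-j)|I|$, because each gap between consecutive $v$'s is counted at most $j'-j$ times. Summing over $t$ therefore yields
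\[
(p-K+1)\,\frac{(1-3\eta)\delta_I}2\le(D_Q+1)|I| .
\]
This also holds, trivially, if $p<K$. As $M_I\le(p+1)m$ and $Km=O(1/\epsilon)$, we conclude that
\begin{equation}\label{eq:slice}
M_I\le\frac{1+\eta}{1-3\eta}\cdot\frac{4\sigma(\kappa_L+\eta)|I|}{\delta_I^2}+O(1/\epsilon).
\end{equation}

Divide $[w-a_1,w+a_1]$ into $O(\ln(1/\epsilon))$ intervals, on each of which $\epsilon+\beta(v-w)^2$ varies by a factor of at most $1+\eta$. Then
\[
\sum_I\frac{|I|}{\delta_I^2}\le(1+\eta)^2\int_\R\frac{da}{(\epsilon+\beta a^2)^2}=(1+\eta)^2\epsilon^{-3/2}\int_\R\frac{dx}{(1+\beta x^2)^2},
\]
and the error terms in \eqref{eq:slice} add up to $o(\epsilon^{-3/2})$.

\textbf{Weights far from $w$:} Cover the remaining weights by $O(1)$ intervals $I$ of length at most $a_1^2/4$, each at distance at least $a_1$ from $w$. Suppose $M_I>0$, and let $S$ be the average of the $X_i$ with $w_i\in I$. Sampling $L$ of these indices independently and using \eqref{eq:phi} and \eqref{eq:sep}, we get
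\[
\frac{a_1^2}2\le\E\phi(S)\le\frac{a_1^2}4+\frac{\binom L2}{M_I}.
\]
Thus $M_I=O(1)$.

Adding up all the intervals and letting $\eta\to0$ gives the theorem, by \eqref{eq:cint}.
\end{proof}

\subsection{Construction of a block}\label{sec:block}
In this subsection and the next we may assume $\kappa_L>0$, since otherwise there is nothing to construct. Fix $h>0$ and put
\[
\mu:=\frac{(1+2h)^2}{4h\kappa_L}.
\]
The special column patterns are supplied by duality.

\begin{lemma}\label{lem:dual}
For every $K$ there is a finite, possibly empty, family of vectors $s^{(\nu)}\in[0,1]^K$ and numbers $p_\nu>0$ such that
\begin{equation}\label{eq:dual}
\sum_\nu p_\nu\Phi\big(s^{(\nu)}_k\big)\le hD(k)+\mu N(k)-1\qquad\text{for all }k\in[K]^L .
\end{equation}
Any such family satisfies $\sum_\nu p_\nu(s^{(\nu)}_j-w)^2\le2\mu$ for all $j\in[K]$.
\end{lemma}
\begin{proof}
Denote the right side of \eqref{eq:dual} by $b(k)$. By the AM--GM inequality, every test $Q$ satisfies
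\[
\E_{k\sim Q}\,b(k)=h(D_Q+1)+\mu N_Q-1-h\ge2\sqrt{h\mu\kappa_L}-1-h=h>0 .
\]
The possible left sides of \eqref{eq:dual} form a convex cone of functions on $[K]^L$, and this cone contains $0$. Suppose that it misses the open convex set $\{u:u(k)<b(k)\text{ for all }k\}$. Then there is a nonzero $Q\colon[K]^L\to\R$ with $\langle Q,u\rangle\ge\langle Q,u'\rangle$ for all $u$ in the cone and all $u'$ in the open set.

This functional is bounded below on the cone, so it is nonnegative there. It is bounded above on the open set, so $Q\ge0$. After normalization and symmetrization, $Q$ is therefore a test. Taking $u=0$ and $u'\to b$ gives $\E_{k\sim Q}\,b(k)\le0$, a contradiction.

The last claim follows from \eqref{eq:phi} and from \eqref{eq:dual} at $k=(j,\dots,j)$.
\end{proof}

Fix also $A>0$, $K$, and a family as in Lemma~\ref{lem:dual}. Put $B:=1+\beta A^2$ and $C:=2^{L+2}\mu B$. It will be important that $C$ does not depend on $K$. In the next lemma, the implicit constants and the threshold on $\epsilon$ may depend on all the fixed data, but not on $a$.

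\begin{lemma}\label{lem:block}
Let $\epsilon$ be sufficiently small and $|a|\le A\sqrt\epsilon$. Put $\delta:=\epsilon+\beta a^2$ and $m:=\lfloor\sigma/(\mu\delta)\rfloor$. There is a random vector $X\in\{0,1\}^{Km}$, with all weights in $[w+a,\,w+a+Kh\delta]$, such that
\begin{enumerate}
\item $X$ is $(\epsilon-O(\epsilon^{3/2}))$-separated;
\item $\E\prod_{i\in\mathcal J}X_i\le\prod_{i\in\mathcal J}w_i+C\epsilon$ for every set $\mathcal J$ of at most $L$ indices.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $\epsilon\le\delta\le B\epsilon$. Put $v_j:=w+a+jh\delta$ for $j\in[K]$. Define a random vector $S$ by setting $S=s^{(\nu)}$ with probability $\delta p_\nu$, and $S=w\one+z$ with the remaining probability. Here $z$ is chosen so that $\E S_j=v_j$ for all $j$. Then $z_j=a+O(\epsilon)$. So $S\in[0,1]^K$ for small $\epsilon$, and $\E\|S-w\one\|=O(\sqrt\epsilon)$.

Split the indices into $K$ groups of size $m$. Given $S$, fill the groups independently as follows. For group $j$, choose a random integer $n_j\in\{\lfloor mS_j\rfloor,\lceil mS_j\rceil\}$ with mean $mS_j$, and place ones on a uniformly random $n_j$-subset of the group. Every index in group $j$ then has weight $v_j$.

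Given $n_j=xm$, any $r\le L$ distinct entries of group $j$ are all ones with probability
\[
\prod_{i=0}^{r-1}\frac{x-i/m}{1-i/m}=x^r-\binom r2\frac{x^{r-1}(1-x)}m+O(m^{-2}).
\]
Given $S$, the variable $x$ has mean $S_j$ and lies within $1/m$ of $S_j$. So after averaging over $n_j$, the same expansion holds with $S_j$ in place of $x$.

Now take distinct indices $i_1,\dots,i_q$, with $q\le L$, in groups $k_1,\dots,k_q$. Let $e$ be the number of pairs among them that share a group. Multiplying over the groups and then averaging over $S$, we obtain
\begin{equation}\label{eq:moment}
\E\prod_{l=1}^qX_{i_l}=\E\prod_{l=1}^qS_{k_l}-\frac{e\,w^{q-1}(1-w)}m+O(\epsilon^{3/2}).
\end{equation}

For the first claim take $q=L$, so that $e=\binom L2N(k)$. By \eqref{eq:expand} we have $\Phi(w\one+z_k)=\beta a^2+O(\epsilon^{3/2})$. Using $\sigma/m\ge\mu\delta$ and \eqref{eq:dual}, we get
\begin{align*}
\E\Phi(X_{i_1},\dots,X_{i_L})&=\delta\sum_\nu p_\nu\Phi\big(s^{(\nu)}_k\big)+\beta a^2-\frac{\sigma N(k)}m+O(\epsilon^{3/2})\\
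&\le h\delta D(k)-\delta+\beta a^2+O(\epsilon^{3/2})\\
&=D(v_{k_1},\dots,v_{k_L})-\epsilon+O(\epsilon^{3/2}).
\end{align*}

For the second claim, Lemma~\ref{lem:dual} gives
\[
\mathrm{Var}(S_j)\le\E(S_j-w-z_j)^2=\delta\sum_\nu p_\nu\big(s_j^{(\nu)}-w-z_j\big)^2\le2\mu B\epsilon+O(\epsilon^{3/2}).
\]
Expand $\E\prod_lS_{k_l}$ in the centered variables $S_{k_l}-v_{k_l}\in[-1,1]$. The linear terms vanish. Each of the fewer than $2^L$ terms of higher degree is at most $\max_j\mathrm{Var}(S_j)$, by the Cauchy--Schwarz inequality. Together with \eqref{eq:moment}, this proves the claim for small $\epsilon$.
\end{proof}

\subsection{Construction of general codes}\label{sec:lower}
We combine independent blocks and leave a gap in weight between consecutive ones. The gap does not depend on $K$, so its cost is negligible when $K$ is large.

\begin{theorem}\label{thm:lower}
Fix $L\ge2$ and $0<\eta<1$. There is a constant $C'$ such that $M_L(n,\epsilon)\ge(1-\eta)c_L\epsilon^{-3/2}$ for all sufficiently small $\epsilon$ and all $n\ge C'\epsilon^{-2}\ln(1/\epsilon)$.
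\end{theorem}
\begin{proof}
Keep the notation of Sec.~\ref{sec:block} and put $\Gamma:=L(B+LC+1)$. Define
\[
a_1:=-A\sqrt\epsilon,\qquad\delta_b:=\epsilon+\beta a_b^2,\qquad a_{b+1}:=a_b+(Kh+\Gamma)\delta_b .
\]
For each $b$ with $a_b\le A\sqrt\epsilon$, take the block of Lemma~\ref{lem:block} with $a=a_b$. Let $X$ be the concatenation of these blocks, chosen independently.

We claim that $X$ is $(\epsilon-O(\epsilon^{3/2}))$-separated. Lists inside one block are covered by Lemma~\ref{lem:block}. Consider a list $i_1,\dots,i_L$ that meets at least two blocks, and let $\bar w$ be its average weight. By independence, the second claim of Lemma~\ref{lem:block}, and the AM--GM inequality,
\[
\E\prod_lX_{i_l}\le\prod_lw_{i_l}+LC\epsilon\le\bar w^L+LC\epsilon .
\]
Since $|\bar w-w|\le A\sqrt\epsilon+O(\epsilon)$, it follows for small $\epsilon$ that
\[
\E\Phi(X_{i_1},\dots,X_{i_L})\le\phi(\bar w)+LC\epsilon\le(B+LC)\epsilon .
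\]
On the other hand, weights in different blocks differ by at least $\Gamma\epsilon$. Hence $D(w_{i_1},\dots,w_{i_L})\ge\Gamma\epsilon/L=(B+LC+1)\epsilon$. So \eqref{eq:sep} holds for this list, and the claim is proved.

The size of $X$ is
\begin{align*}
\sum_bK\Big\lfloor\frac\sigma{\mu\delta_b}\Big\rfloor
&=(1+o(1))\frac{K\sigma}{\mu(Kh+\Gamma)}\sum_b\frac{a_{b+1}-a_b}{(\epsilon+\beta a_b^2)^2}\\
&=(1+o(1))\frac{Kh}{Kh+\Gamma}\cdot\frac{4\sigma\kappa_L}{(1+2h)^2}\,\epsilon^{-3/2}\int_{-A}^A\frac{dx}{(1+\beta x^2)^2}.
\end{align*}
In the last step we recognized a Riemann sum of mesh $O(\sqrt\epsilon)$ in the variable $x=a/\sqrt\epsilon$. Choose $h$ small and $A$ large, which determines $\Gamma$, and then choose $K$ large. By \eqref{eq:cint}, the size is then at least $(1-\eta/2)c_L\epsilon^{-3/2}$ for all small $\epsilon$.

Finally, run the construction with $(1+\eta/4)\epsilon$ in place of $\epsilon$. For small $\epsilon$ the result is $(1+\eta/8)\epsilon$-separated. Its size is $O(\epsilon^{-3/2})$ and at least $(1-\eta)c_L\epsilon^{-3/2}$. Apply Lemma~\ref{lem:sample} with $\gamma=\eta\epsilon/8$.
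\end{proof}

\section{The constant for uniquely-decodable codes}\label{sec:two}
Write $\hat g(\xi):=\int g(x)e^{-i\xi x}\,dx$. Let $\mathcal G$ be the set of nonzero, continuous, compactly supported functions $g\colon\R\to[0,\infty)$ with $\hat g\ge0$. Such functions are even and positive definite, and $\mathcal G$ is closed under dilations. Define
\[
\Lambda:=\inf_{g\in\mathcal G}\frac{g(0)\int|x|g(x)\,dx}{\left(\int g(x)\,dx\right)^2}.
\]

\begin{theorem}\label{thm:two}
We have $\kappa_2=\Lambda/2$ and $c_2=\pi\Lambda/4$. Moreover,
\[
0.24217<\frac{3888}{3889}\cdot\frac{\pi^3}{128}\le c_2<\frac{\pi^3}{128}<0.24224 .
\]
\end{theorem}

For $L=2$, formula \eqref{eq:cL} reads $c_2=\pi\kappa_2/2$. So the theorem follows from the three lemmas below.

\subsection{Reduction to a Fourier problem}
\begin{lemma}
It holds that $\kappa_2=\Lambda/2$.
\end{lemma}
\begin{proof}
Here $\Phi(s_1,s_2)=(s_1-\frac12)(s_2-\frac12)$. Thus the tests are exactly the finitely supported positive semidefinite matrices with nonnegative entries of sum $1$. Also $D_Q=\frac12\E|k_1-k_2|$.

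Given a test, let $g(x):=\E\max\{1-|x-(k_1-k_2)|,0\}$. Its Fourier transform is the product of $\E e^{-i\xi(k_1-k_2)}\ge0$ and the nonnegative transform of the triangle function. So $g\in\mathcal G$. We have $g(0)=N_Q$, $\int g=1$ and $\int|x|g\le2D_Q+1$. Hence $\Lambda\le2\kappa_2$.

Conversely, given $g\in\mathcal G$, let $Q(i,j)$ be proportional to $g((i-j)/R)$ on $[K]^2$. This is a test. Letting $K\to\infty$ and then $R\to\infty$, we get
\[
RN_Q\to\frac{g(0)}{\int g},\qquad\frac{2(D_Q+1)}R\to\frac{\int|x|g}{\int g}.
\]
Hence $2\kappa_2\le\Lambda$.
\end{proof}

\subsection{Upper bound}
\begin{lemma}
It holds that $\Lambda<\pi^2/32$.
\end{lemma}
\begin{proof}
Let $f(x):=\cos(\pi x/2)$ on $[-1,1]$ and $f:=0$ elsewhere. Let $g_0:=f*f\in\mathcal G$. Direct computation gives
\[
g_0(0)=1,\qquad\int g_0=\frac{16}{\pi^2},\qquad\int|x|g_0=\frac8{\pi^2},\qquad\hat g_0(\xi)=\frac{\pi^2\cos^2\xi}{(\pi^2/4-\xi^2)^2}.
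\]
So $g_0$ achieves the ratio $\pi^2/32$.

Take a smooth even function $0\le\theta\le1$, supported in $[-\frac1{20},\frac1{20}]$, with $\theta(0)=1$. Put
\[
g_t(x):=g_0(x)+t\big(\theta(x-4)+\theta(x+4)-2\theta(x)\big).
\]
Then $\hat g_t(\xi)=\hat g_0(\xi)-16t\sin^2\xi\,\cos^2\xi\;\hat\theta(\xi)$. Since $\hat\theta(\xi)=O((1+|\xi|)^{-4})$ and $g_0$ is positive on the support of $\theta$, we have $g_t\in\mathcal G$ for small $t>0$.

Now $\int g_t=\int g_0$, while
\[
g_t(0)\int|x|g_t\le(1-2t)\Big(\frac8{\pi^2}+\frac{4t}5\Big)<\frac8{\pi^2}
\]
for small $t>0$, because $4/5<16/\pi^2$.
\end{proof}

\subsection{Lower bound}
For each period, Poisson summation gives an inequality that involves point values of $g$. Averaging over a short range of periods spreads these values out enough to absorb them into $\int|x|g$.

\begin{lemma}
It holds that $\Lambda\ge\frac{3888}{3889}\cdot\frac{\pi^2}{32}$.
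\end{lemma}
\begin{proof}
Let $g\in\mathcal G$ and $\ell>0$. Write $d_\ell(x)$ for the distance from $x$ to $2\ell\Z$. With $n$ running over all odd integers, we have
\[
\frac\ell2-d_\ell(x)=\frac{2\ell}{\pi^2}\sum_{n}\frac{e^{-i\pi nx/\ell}}{n^2},\qquad
\sum_{n}\hat g\Big(\frac{\pi n}\ell\Big)=\ell\sum_{j\in\Z}(-1)^jg(j\ell).
\]
The second identity is Poisson summation. It is valid by Fej\'er's theorem, because the $\ell$-periodization of $g(x)e^{-i\pi x/\ell}$ is continuous and has nonnegative Fourier coefficients. Using first $\hat g\ge0$ and $n^2\ge1$, and then $g\ge0$, we obtain
\begin{equation}\label{eq:poisson}
\int g(x)\Big(\frac\ell2-d_\ell(x)\Big)dx\le\frac{2\ell^2}{\pi^2}\sum_{j\in\Z}(-1)^jg(j\ell)\le\frac{2\ell^2}{\pi^2}\Big(g(0)+2\sum_{j\ge1}g(2j\ell)\Big).
\end{equation}

Let $\ell$ be uniform on $I:=[\frac{35}{36},\frac{37}{36}]$, so that $\E\ell=1$ and $\E\ell^2=\frac{3889}{3888}$. Put $\alpha:=\frac2{\pi^2}\E\ell^2$. Average \eqref{eq:poisson} over $\ell$, and substitute $x=2j\ell$ in the $j$th term of the last sum. This gives
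\begin{equation}\label{eq:avg}
\frac12\int g\le\alpha g(0)+\int g(x)\big(P(|x|)+\E d_\ell(x)\big)dx,\qquad
P(x):=\frac{18}{\pi^2}\sum_{\substack{j\ge1\\ x/(2j)\in I}}\frac1j\Big(\frac x{2j}\Big)^2 .
\end{equation}
We claim that $P(x)+\E d_\ell(x)\le x$ for all $x\ge0$. There are three cases.
\begin{enumerate}
\item The sum defining $P(x)$ is empty. Then the claim follows from $d_\ell(x)\le x$.
\item The sum contains $j=1$. Then $x=2u$ with $u\in I$, and there is no other term. We have $P(x)=18u^2/\pi^2<15u/8$, and $d_\ell(x)\le2|u-\ell|\le1/9<u/8$.
\item The smallest $j$ in the sum is $j_0\ge2$. Then $x>3$. Every $j$ in the sum is at most $\frac{37}{35}j_0$, so $\sum1/j\le\frac12+\frac2{35}<0.6$. As $\frac{18}{\pi^2}(\frac{37}{36})^2<2$, we get $P(x)<1.2$. Also $d_\ell(x)\le\frac{37}{36}$.
\end{enumerate}
Thus \eqref{eq:avg} implies $\frac12\int g\le\alpha g(0)+\int|x|g$. Applying this to the dilate $g(x/t)$, we get
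\[
\frac t2\int g\le\alpha g(0)+t^2\int|x|g\qquad\text{for all }t>0 .
\]
The choice $t=\int g\big/(4\int|x|g)$ yields $(\int g)^2\le16\alpha\,g(0)\int|x|g$. Hence $\Lambda\ge1/(16\alpha)$, as required.
\end{proof}

\section{The constant for list-decodable codes}\label{sec:list}
\subsection{Explicit bounds}
Let $T_L$ be the sum of the first $L$ terms of the sequence $0,1,1,2,2,2,3,3,3,3,\dots$, and let
\[
J_L:=\int_0^1\sqrt{u-u^L}\,du<\frac23 .
\]

\begin{theorem}\label{thm:list}
For every $L\ge2$,
\[
\max\Big\{\kappa_2,\ \frac{T_L^2}{2L^2(L-1)}\Big\}\le\kappa_L\le J_L^2 .
\]
In particular, $0.154<\kappa_L<4/9$. As $L\to\infty$, we have $\kappa_L=\frac49-O(L^{-1/2})$ and
\[
c_L=\big(1+O(L^{-1/2})\big)\,\frac{4\sqrt2\,\pi}9\cdot\frac{\ln L}{\sqrt L}.
\]
\end{theorem}
For example, the theorem gives $0.31<c_3<0.47$ and $0.37<c_4<0.62$.

\begin{proof}
\textbf{Upper bound:} Let $\xi_1,\dots,\xi_L$ be i.i.d.\ with the bounded quantile function $q(u):=\int_0^u(t-t^L)^{-1/2}dt$. Their distribution function $G$ and density $f$ satisfy $f(q(u))=\sqrt{u-u^L}$. Therefore
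\[
\int f^2=\int_0^1f(q(u))\,du=J_L,\qquad
\E D(\xi_1,\dots,\xi_L)=\int(G-G^L)=\int_0^1(u-u^L)q'(u)\,du=J_L .
\]
The i.i.d.\ integers $k_l:=\lfloor R\xi_l\rfloor$ form a test with $D_Q\le RJ_L+1$. By the Cauchy--Schwarz inequality, $N_Q\le J_L/R$. Letting $R\to\infty$ gives $\kappa_L\le J_L^2$.

\textbf{Comparison with $L=2$:} Let $Q$ be a test. By Lemma~\ref{lem:test}, the law of $(k_1,k_2)$ is a test for $L=2$, and it has the same value of $N_Q$. By symmetry,
\[
D_Q\ge\E\max\{k_1,k_2\}-\E k_1=\tfrac12\E|k_1-k_2| .
\]
Hence $\kappa_L\ge\kappa_2$, and $\kappa_2>0.154$ by Theorem~\ref{thm:two}.

\textbf{Counting bound:} Given $k\in\Z^L$, let $n_j$ be the number of entries equal to $\max k-j$. Then
\[
L\,D(k)+\binom L2N(k)=\sum_{j\ge0}\Big(jn_j+\binom{n_j}2\Big)=\sum_{j\ge0}\sum_{i=0}^{n_j-1}(i+j)\ge T_L ,
\]
because the double sum runs over $L$ distinct pairs $(i,j)$ of nonnegative integers. Let $Q$ be a test, and average this inequality over the rescaled test $Q'$ of Lemma~\ref{lem:test}. We get
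\[
\frac{L(D_Q+1)}t+\binom L2tN_Q\ge T_L\qquad\text{for all rational }t>0 .
\]
Taking the infimum over $t$ gives $4L\binom L2(D_Q+1)N_Q\ge T_L^2$, which is the claimed bound.

\textbf{Asymptotics:} If the $i$th term of the sequence equals $r$, then $i\le\binom{r+2}2$, so $r\ge\sqrt{2i}-\frac32$. Hence $T_L\ge\frac{2\sqrt2}3L^{3/2}-\frac32L$, and so $\kappa_L\ge\frac49-O(L^{-1/2})$. Finally, substitute $1-w=(1+O(\frac{\ln L}L))\frac{\ln L}L$ into \eqref{eq:cL}.
\end{proof}

\subsection{Approximation by finite problems}
Let $\kappa_L(K)$ be the infimum of $(D_Q+1)N_Q$ over the tests supported on $[K]^L$. This is an optimization problem in finitely many real variables, given by polynomial conditions with algebraic coefficients. The next theorem has an effective implicit constant, so it shows that $c_L$ can in principle be computed to any precision.

\begin{theorem}\label{thm:finite}
For fixed $L\ge2$ and $K\to\infty$, it holds that $\kappa_L\le\kappa_L(K)\le\kappa_L+O_L(K^{-1/3})$.
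\end{theorem}
\begin{proof}
Only the second inequality needs proof. Start with a test $Q_0$ whose value is within $K^{-1/3}$ of $\kappa_L$. Rescale it by Lemma~\ref{lem:test}, with a rational $t$ slightly larger than $(D_{Q_0}+1)K^{-1/3}$. We obtain a test $Q$ with
\[
D_Q\le K^{1/3},\qquad N_Q\le\big(\kappa_L+O(K^{-1/3})\big)K^{-1/3}.
\]

Give each translate $k+j\one$, $j\in\Z$, the mass $Q(k)$. Call a translate \emph{inner} if all its entries lie in $[K]$, and \emph{cut} if some but not all of them do. Note that $\max k-\min k\le LD(k)$. So each $k$ has at least $K-LD(k)$ and at most $K$ inner translates, and it has at most $2LD(k)$ cut translates.

Extend $s\in[0,1]^K$ to $\Z$ by the value $w$. Since $Q$ is a test,
\[
\sum_{j\in\Z}\E_{k\sim Q}\,\Phi(s_{k+j\one})\ge0 ,
\]
and only inner and cut translates contribute to this sum. For a cut translate $k'$, \eqref{eq:expand} and \eqref{eq:phi} give
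\[
\Phi(s_{k'})\le2^{L+1}\sum_{l:\,k'_l\in[K]}\phi(s_{k'_l}).
\]
Now keep the inner translates. Replace each cut translate $k'$ by the diagonal points $(k'_l,\dots,k'_l)$ with $k'_l\in[K]$, giving each of them $2^{L+1}$ times the mass of $k'$. After normalization, this is a test $Q'$ supported on $[K]^L$.

The added points have total mass $O_L(K^{1/3})$, and $D$ vanishes on them. Therefore, for large $K$,
\[
D_{Q'}\le\frac{KD_Q}{K-LK^{1/3}},\qquad N_{Q'}\le\frac{KN_Q+O_L(K^{1/3})}{K-LK^{1/3}} .
\]
It follows that $(D_{Q'}+1)N_{Q'}\le\kappa_L+O_L(K^{-1/3})$.
\end{proof}

\section{Open problems}\label{sec:open}
\begin{enumerate}
\item Theorem~\ref{thm:two} places $\Lambda$ strictly below $\pi^2/32$, but within $0.03\%$ of it. We do not know a closed form for $\Lambda$, nor the shape of the nearly optimal functions.
\item For small $L\ge3$ the bounds of Theorem~\ref{thm:list} leave a visible gap. It would be useful to have an accurate value of $\kappa_3$, and to know the true order of $4/9-\kappa_L$.
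\item Our argument does not identify the second-order term of $M_L(\epsilon)$. It also does not find the least block length at which the constant $c_L$ is attained.
\end{enumerate}

\begin{thebibliography}{RYZ23}
\bibitem[ABP19]{ABP19} N.~Alon, B.~Bukh, and Y.~Polyanskiy. List-decodable zero-rate codes. \emph{IEEE Trans. Inf. Theory}, 65(3):1657--1667, 2019.
\bibitem[Bor83]{Bor83} J.~M. Borden. A low-rate bound for asymmetric error-correcting codes. \emph{IEEE Trans. Inf. Theory}, 29(4):600--602, 1983.
\bibitem[CE03]{CE03} H.~Cohn and N.~Elkies. New upper bounds on sphere packings I. \emph{Ann. of Math.}, 157(2):689--714, 2003.
\bibitem[Dre96]{Dre96} I.~Dreier. On the uncertainty principle for positive definite densities. \emph{Z. Anal. Anwend.}, 15(4):1015--1023, 1996.
\bibitem[Lev61]{Lev61} V.~I. Levenshtein. The application of Hadamard matrices to a problem in coding. \emph{Problemy Kibernetiki}, 5:123--136, 1961.
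\bibitem[LLP22]{LLP22} A.~Lebedev, V.~Lebedev, and N.~Polyanskii. Two-stage coding over the Z-channel. \emph{IEEE Trans. Inf. Theory}, 2022. arXiv:2010.16362.
\bibitem[LM99]{LM99} E.~Laeng and C.~Morpurgo. An uncertainty inequality involving $L^1$ norms. \emph{Proc. Amer. Math. Soc.}, 127:3565--3572, 1999.
\bibitem[LP21]{LP21} V.~S. Lebedev and N.~A. Polyanskii. Coding in a Z-channel in case of many errors. \emph{Probl. Inf. Transm.}, 57(2):129--135, 2021.
\bibitem[Plo60]{Plo60} M.~Plotkin. Binary codes with specified minimum distance. \emph{IRE Trans. Inf. Theory}, 6(4):445--450, 1960.
\bibitem[PZ23]{PZ23} N.~Polyanskii and Y.~Zhang. Codes for the Z-channel. \emph{IEEE Trans. Inf. Theory}, 69(10):6340--6357, 2023. arXiv:2105.01427.
\bibitem[RYZ23]{RYZ23} N.~Resch, C.~Yuan, and Y.~Zhang. Tight bounds on list-decodable and list-recoverable zero-rate codes. arXiv:2309.01800, 2023.
\bibitem[ZBJ20]{ZBJ20} Y.~Zhang, A.~J. Budkuley, and S.~Jaggi. Generalized list decoding. In \emph{Innovations in Theoretical Computer Science (ITCS)}, 2020.
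\end{thebibliography}

\end{document}
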